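# Matching the best low-rank bound on the unconstrained quadratic integer programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study upper bounds on $\gamma=\max\{x^TAx: x\in\{-1,1\}^n\}$. Halikias, Jaimoukha, Malik and Gungah obtain such bounds by fixing a diagonal shift of $A$ and solving a problem of rank $k$ formed from the leading eigenvectors. We show that a single sequence of lift-and-project bounds becomes at least as tight as their rank $k$ bound for every shift simultaneously. It also matches every other bound that comes from a majorant $D+VV^T$ of $A$, with $D$ diagonal and $V\in\mathcal R^{n\times k}$. The level needed is $O(k\log^2 n)$, and $O(\log n)$ for fixed $k$. For rational $A$ and fixed $k$, this gives a quasi-polynomial time algorithm that matches the best such bound to any additive accuracy. To match it within relative error $\epsilon$, measured from $\operatorname{tr}A$, one semidefinite program of level $O(\log(1/\epsilon))$ suffices for fixed $k$. For these programs and $k\ge9$, the order $\log(1/\epsilon)$ cannot be improved.

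**Keywords** Quadratic integer programming · Semidefinite relaxation · Lift-and-project · Zonotope

## 1 Notation

$\mathcal R$ denotes the real numbers and $\mathcal X=\{-1,1\}^n$, where $n\ge2$. The Euclidean norm is $\|\cdot\|$, and $t_+=\max\{t,0\}$. For symmetric $B$ we put $\gamma(B)=\max_{x\in\mathcal X}x^TBx$ and $\|B\|_1=\sum_{i,j}|B_{ij}|$. We write $B\preceq B'$ if $B'-B$ is positive semidefinite. Functions on $\mathcal X$ are identified with multilinear polynomials. An *assignment* $a$ fixes the values of $|a|$ variables, and $\chi_a$ is the indicator of the points of $\mathcal X$ that agree with it. For $k\ge1$ and $0<\epsilon\le1$,

$$\ell(k,\epsilon)=\min\{k\ln^2(e/\epsilon),\ k^{10}\ln(e/\epsilon)\}.$$

## 2 Introduction

Given a symmetric $A\in\mathcal R^{n\times n}$, the quadratic integer programming (QIP) problem asks for

$$\gamma=\max_{x\in\mathcal X}f(x),\qquad f(x)=x^TAx.$$

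It is NP-hard. However, for $V\in\mathcal R^{n\times k}$ with $k$ fixed, $\gamma(VV^T)$ can be found in polynomial time by enumerating the vertices of a zonotope [1].

Halikias, Jaimoukha, Malik and Gungah [9], extending [14], turned this into a sequence of bounds for arbitrary $A$. We state their result without their normalization by $n$, and index it by rank. Let $D_0$ be diagonal, and let $A-D_0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ with orthonormal eigenvectors $U_j$. Then, for $k<n$,

$$\gamma\le\gamma_k(D_0):=\operatorname{tr}D_0+n\lambda_{k+1}+\gamma\Big(\sum_{j\le k}(\lambda_j-\lambda_{k+1})U_jU_j^T\Big).\tag{2.1}$$

These bounds decrease to $\gamma$ as $k$ grows. The shift proposed in [9] is the optimal diagonal $\bar D$ of the semidefinite relaxation $\bar\gamma=\min\{\operatorname{tr}D: D\succeq A,\ D\text{ diagonal}\}$. Related spectral bounds and distance estimates of the gap $\bar\gamma-\gamma$ appear in [4,17,18].

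The shift $\bar D$ is optimal for $k=0$, but it can be a poor choice for larger $k$ (Sect. 6). We therefore compare against the best bounds that the reduced rank approach can give:

$$\mu_k=\inf\{\operatorname{tr}D+\gamma(VV^T):\ A\preceq D+VV^T\},$$

$$\nu_k=\inf\Big\{\operatorname{tr}D+\sum_l\gamma(V_lV_l^T):\ A\preceq D+\sum_lV_lV_l^T\Big\}.$$

Here $D$ is diagonal, $V,V_l\in\mathcal R^{n\times k}$, and the sum may have any finite number of terms. Taking $D=D_0+\lambda_{k+1}I$ shows that

$$\gamma\le\nu_k\le\mu_k\le\gamma_k(D_0)\quad\text{for every }D_0.\tag{2.2}$$

The problem defining $\mu_k$ is nonconvex. We do not solve it, but compute a bound that lies between $\gamma$ and $\mu_k$, up to any prescribed accuracy.

The relaxations we use are standard. They are the Sherali–Adams hierarchy [16] with semidefinite constraints, and its variant in which the objective is imposed as a constraint (see, e.g., [11]). What is new is their rate of convergence. The closest analyses are those of Barak, Raghavendra and Steurer [3] and Guruswami and Sinop [8], from whom we take the method of reducing variance by conditioning. They need a level polynomial in $1/\epsilon$. The faster algorithm of [2] searches a given eigenspace and does not optimize over shifts. For general $A$, Lasserre's hierarchy [12] is exact at order $\lceil n/2\rceil$ [5], and this is sharp [13]. We show that on problems of fixed rank the error decays exponentially with the level, and that the second variant is exact at level $O(\log n)$. We know of no earlier result of either kind.

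For fixed $k$ and $\epsilon$ our approximate comparison takes polynomial time. The exact comparison takes quasi-polynomial time, which is more than evaluating (2.1) for one given shift.

Section 3 defines the bounds and states the main theorem. Section 4 treats the reduced rank problem, and Sect. 5 removes the remaining error. Section 6 gives examples and Sect. 7 a summary. One estimate is deferred to Appendix A.

## 3 Upper bounds on the QIP problem

Let $\mathcal L_r$ be the set of linear functionals $L$ on functions of degree at most $r+2$ such that

$$L(1)=1,\qquad L(\chi_ap^2)\ge0\quad\text{for all }|a|\le r\text{ and all affine }p.$$

We call $r$ the *level*. Define

$$\alpha_r=\max_{L\in\mathcal L_r}L(f),$$

$$\beta_r=\max\{t:\ \text{some }L\in\mathcal L_r\text{ has }L(\chi_a(f-t))\ge0\text{ for all }|a|\le r\}.$$

The first is a semidefinite program of size $n^{O(r+1)}$. The second is such a program for each fixed $t$.

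**Theorem 3.1** *There is an absolute constant $C$ such that the following hold for every symmetric $A$, every $k\ge1$ and every $0<\epsilon\le1$.*

*(i) The sequences $\alpha_r$ and $\beta_r$ are non-increasing, and $\gamma\le\beta_r\le\alpha_r$. They equal $\bar\gamma$ at $r=0$ and $\gamma$ at $r=n$.*

*(ii) If $r\ge C\ell(k,\epsilon)$, then*

$$\alpha_r-\operatorname{tr}A\le(1+\epsilon)(\nu_k-\operatorname{tr}A).$$

*(iii) If $r\ge C\ell(k,1/n)$, then*

$$\beta_r\le\mu_k.$$

*In particular, $\beta_r\le\gamma_k(D_0)$ for all diagonal $D_0$, and $\beta_r=\gamma$ if (2.1) has no gap for some $D_0$.*

Since $\chi_ap^2=(\chi_ap)^2$, every feasible functional of Lasserre's relaxation of order $r+1$ restricts to an element of $\mathcal L_r$. Hence (ii) holds for that hierarchy as well.

**Corollary 3.2** *Let $A$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$ be rational. Up to factors polynomial in the size of the input, one can compute*

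*(a) a number in $[\gamma,\ \nu_k+\epsilon(\nu_k-\operatorname{tr}A)+\delta]$ in time $n^{O(\ell(k,\epsilon))}$;*

*(b) a number in $[\gamma,\ \mu_k+\delta]$ in time $n^{O(\ell(k,1/n))}$.*

*In particular, if $A$ is integral, $k$ is fixed and $\mu_k=\gamma$, then $\gamma$ can be computed with an $n^{O(\log n)}$ factor in the running time, without knowing $D$ or $V$.*

We first record how conditioning works. Let $L\in\mathcal L_r$. On any set of at most $r+1$ variables, the numbers $L(\chi_a)$ form a probability distribution, and these distributions are consistent. For $|a|\le r$ there are two cases.

- If $L(\chi_a)>0$, then $L_a=L(\chi_a\,\cdot)/L(\chi_a)$ belongs to $\mathcal L_{r-|a|}$. Under $L_a$, the variables fixed by $a$ may be replaced by their values.
- If $L(\chi_a)=0$, then $L(\chi_ap)=0$ for every quadratic $p$, because a positive semidefinite matrix with zero diagonal vanishes.

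To *query* a variable is to draw its value from its current distribution and condition on the result. After at most $r$ queries, chosen adaptively or at random, the resulting functional satisfies

$$\mathbb E\,L_a(p)=L(p)\quad\text{for every quadratic }p.\tag{3.1}$$

Also, $L$ satisfies the Cauchy–Schwarz inequality on affine functions, and $|L(x_i)|\le1$.

*Proof of Theorem 3.1(i)* Restriction maps $\mathcal L_{r+1}$ into $\mathcal L_r$. Evaluation at a maximizer of $f$ gives $\beta_r\ge\gamma$, and the empty assignment gives $\beta_r\le\alpha_r$. At level $0$ both problems are the dual of the program defining $\bar\gamma$. At level $n$, every $L$ is a probability distribution on $\mathcal X$. □

Parts (ii) and (iii) are proved in Sects. 4 and 5.

## 4 Convergence on the reduced rank problem

In this section $z_0,v_1,\dots,v_n\in\mathcal R^k$, and

$$z(x)=z_0+\sum_ix_iv_i,\qquad q=\|z\|^2,\qquad\Gamma=\max_{\mathcal X}q,\qquad\rho_i=\|v_i\|,\qquad w=\sum_i\rho_i.$$

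We call $w$ the *weight*. Indices with $v_i=0$ are omitted from all sums. Replacing each $x_i$ by one of $\pm1,\pm x_i$ gives a problem of the same form, and increases neither $w$ nor $\Gamma$.

**Proposition 4.1** *There is an absolute constant $C_0\ge1$ such that, for $r\ge C_0\ell(k,\epsilon)$ and $L\in\mathcal L_r$,*

$$L(q)\le\Gamma+\epsilon w^2/k.\tag{4.1}$$

The two terms in the definition of $\ell$ come from Lemma 4.3 and Lemma A.1. Both lemmas use the following geometric fact: near an almost optimal point, the hyperplanes $v_i^Tu=0$ carry little weight.

For $u\in\mathcal R^k$, let $\sigma_i(u)\in\{-1,1\}$ be the sign of $v_i^Tu$ (with $+1$ at zero), and put

$$d_i(u)=\frac{|v_i^Tu|}{\rho_i},\qquad M_u(\theta)=\sum_{d_i(u)\le\theta}\rho_i,\qquad G(u)=\Gamma+\|u\|^2-2z_0^Tu-2\sum_i|v_i^Tu|.$$

For every $x\in\mathcal X$,

$$\Gamma+\|u\|^2-2u^Tz(x)=G(u)+2\sum_i\rho_id_i(u)\big(1-\sigma_i(u)x_i\big).\tag{4.2}$$

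**Lemma 4.2** *For all $u$ and all $\theta>0$,*

$$G(u)\ge\|u-z(\sigma(u))\|^2,\qquad M_u(\theta)\le\pi k\theta+\frac{G(u)}{2\theta}.$$

*In particular, $M_u(\theta)\le4k\theta$ if $G(u)\le k\theta^2$.*

*Proof* The first inequality is (4.2) at $x=\sigma(u)$, together with $\Gamma\ge\|z(x)\|^2$. Thus $G\ge0$, and for every $h\in\mathcal R^k$,

$$0\le G(u+h)+G(u-h)=2G(u)+2\|h\|^2-4\sum_i\big(|v_i^Th|-\rho_id_i(u)\big)_+.$$

Let $h$ be Gaussian with mean zero and covariance $2\pi\theta^2I$. Then $\mathbb E\|h\|^2=2\pi k\theta^2$ and $\mathbb E|v_i^Th|=2\theta\rho_i$. Taking expectations gives $4\theta M_u(\theta)\le2G(u)+4\pi k\theta^2$. □

**Lemma 4.3** *Put $\Lambda=\ln(e/\epsilon)$. Inequality (4.1) holds whenever $r\ge k+\lceil9k\Lambda\ln(1/\epsilon)\rceil$.*

*Proof* We may assume $w>0$. For a functional $L$ of level at least one, put

$$u=L(z),\qquad S=L(\|z-u\|^2),\qquad\Phi=\Gamma-\|u\|^2,$$

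$$\omega_i=1-L(x_i)^2,\qquad b_i=L\big(x_i(z-u)\big).$$

Then $L(q)-\Gamma=S-\Phi$. Also $\Phi\ge0$, since $u$ lies in the convex hull of $z(\mathcal X)$.

Querying $x_i$ lowers the expected value of $S$ by $\|b_i\|^2/\omega_i$. If $\omega_i=0$, then $b_i=0$ and the decrease is zero. Let $\Delta$ be the largest of these decreases. Then

$$S=\sum_iv_i^Tb_i\le\sqrt\Delta\sum_i\rho_i\sqrt{\omega_i}.\tag{4.3}$$

We now bound the last sum. Apply $L$ to (4.2) and use $\omega_i\le2(1-\sigma_i(u)L(x_i))$ to obtain

$$\Phi\ge G(u)+\sum_i\rho_id_i(u)\omega_i.\tag{4.4}$$

Let $T=\Phi+\epsilon w^2/k$, $\theta_0=\sqrt{T/k}$ and $\bar d_i=\max\{d_i(u),\theta_0\}$. By (4.4) and Lemma 4.2,

$$\sum_i\rho_i\bar d_i\omega_i\le\theta_0M_u(\theta_0)+\Phi-G(u)\le(\pi+1)T.$$

Since $G(u)\le k\theta_0^2$, we have $M_u(\theta)\le\min\{4k\theta,w\}$ for $\theta\ge\theta_0$. Moreover $\theta_0\ge\sqrt\epsilon\,w/k$. Splitting the following integral at $w/k$ gives

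$$\sum_i\frac{\rho_i}{\bar d_i}=\int_{\theta_0}^\infty\frac{M_u(\theta)}{\theta^2}\,d\theta\le2k\ln(1/\epsilon)+k\le2k\Lambda.$$

From (4.3), first with $\omega_i\le1$ and then with the Cauchy–Schwarz inequality, we get

$$S^2\le\Delta w^2,\qquad S^2\le9k\Lambda\,\Delta\,(\Phi+\epsilon w^2/k).\tag{4.5}$$

Now query repeatedly, each time choosing a variable that attains $\Delta$. Let $S_j,\Phi_j,\Delta_j$ be the expected values after $j$ queries, so that $S_{j+1}=S_j-\Delta_j$. By Cauchy–Schwarz, both inequalities in (4.5) hold for these expected values. The first gives $S_{j+1}\le S_j-S_j^2/w^2$, and hence $S_k\le w^2/k$.

Suppose that (4.1) fails. By (3.1), $S_j>\Phi_j+\epsilon w^2/k$ for all $j\le r$. The second inequality in (4.5) then gives

$$S_{j+1}\le\Big(1-\frac1{9k\Lambda}\Big)S_j.$$

Thus $S_r\le\epsilon w^2/k$, which contradicts $\Phi_r\ge0$. □

*Proof of Theorem 3.1(ii)* Let $V$ have rows $v_i^T$, ordered so that $\rho_1\ge\rho_2\ge\cdots$. Take $z_0=0$ and put $g=\gamma(VV^T)-\operatorname{tr}VV^T\ge0$. We claim that

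$$L(q)\le\gamma(VV^T)+8\epsilon g\quad\text{if }L\in\mathcal L_r\text{ and }r\ge2k+C_0\ell(k,\epsilon).\tag{4.6}$$

If at most $2k$ rows are nonzero, this follows by querying them. Otherwise, shorten the first $2k$ rows to length $\rho_{2k}$. Call the resulting matrix $V'$ and its weight $w'$, so that $w'\ge2k\rho_{2k}$.

The function $\sum_{i\ne j}v_i^Tv_jx_ix_j$ is affine in each variable, so its maximum on $[-1,1]^n$ is $g$. Therefore

$$\gamma(V'V'^T)\le g+\operatorname{tr}V'V'^T\le g+\rho_{2k}w'\le g+\frac{w'^2}{2k}.$$

For a standard Gaussian $h\in\mathcal R^k$,

$$\sqrt{2/\pi}\,w'=\mathbb E\max_{x\in\mathcal X}h^TV'^Tx\le\sqrt{k\,\gamma(V'V'^T)}.$$

As $2/\pi-1/2>1/8$, it follows that $w'^2\le8kg$. Query the first $2k$ variables. Each remaining problem has weight at most $w'$ and maximum at most $\gamma(VV^T)$. Proposition 4.1 and (3.1) now give (4.6).

Let $A\preceq D+\sum_lV_lV_l^T$ and $B=\operatorname{tr}D+\sum_l\gamma(V_lV_l^T)$. Since $L$ is nonnegative on positive semidefinite forms, (4.6) gives

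$$L(f)\le B+8\epsilon\sum_lg_l,$$

where $g_l$ is the value of $g$ for $V_l$. Taking traces in the majorization gives $\sum_lg_l\le B-\operatorname{tr}A$. Replace $\epsilon$ by $\epsilon/8$ and take the infimum over $B$. □

## 5 Incorporating the objective as a constraint

The constraints defining $\beta_r$ allow us to condition on any short assignment of positive probability. We use this freedom to remove the error in (4.1), however much the lengths $\rho_i$ vary. The choice of assignment adapts the basis argument for LP-type problems [15]. The parameter $\kappa$ below is needed for Corollary 3.2.

**Lemma 5.1** *Let $A\preceq D+VV^T$ with $D$ diagonal and $V\in\mathcal R^{n\times k}$. Let $L\in\mathcal L_r$ with $r\ge2k+1+C_0\ell(k,n^{-2})$. Let $0<\kappa<1$ and $N=(2n+1)^{2k+2}$. Then there is an assignment $a$ with $|a|\le2k+1$ such that*

$$L(\chi_a)\ge\kappa^N,\qquad L_a(f)\le\operatorname{tr}D+\gamma(VV^T)+4\sqrt\kappa\,\|A\|_1.$$

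*Proof* There are at most $N$ assignments of at most $2k+2$ variables. So one of the intervals $[\kappa^{m+1},\kappa^m)$, $0\le m\le N$, contains none of their probabilities. Fix this $m$, and call such an assignment *likely* if its probability is at least $\kappa^m$. All the others have probability below $\kappa^{m+1}$. The empty assignment is likely, and so is every part of a likely assignment.

Use the notation of Sect. 4 with $z=V^Tx$. Number the nonzero rows so that $\rho_1\ge\dots\ge\rho_{n'}>0$. For an assignment $b$ of variables with indices at most $n'$, let

$$H(b)=\{u\in\mathcal R^k:\ b_iv_i^Tu\ge1\text{ for every }i\text{ fixed by }b\}.$$

Call $b$ a *conflict* if $H(b)$ is empty. Otherwise let $u(b)$ be the point of least norm in $H(b)$.

If there is a likely conflict of at most $k+1$ variables, choose one, $c$, whose largest index $j$ is as small as possible. If there is none, let $c$ be empty and $j=n'+1$.

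Consider the assignments $b$ of at most $k$ variables, with indices below $j$, that are compatible with $c$ and for which $b\cup c$ is likely. The empty assignment qualifies, and by the choice of $j$ none of them is a conflict. Choose $b$ to maximize $\|u(b)\|$, and put $a=b\cup c$.

Let $i<j$ be an index not fixed by $a$. Extend $b$ to $b'$ by setting $x_i=-\sigma_i(u(b))$, so that $u(b)\notin H(b')$. Suppose that $b'\cup c$ is likely. Then $b'$ is not a conflict, again by the choice of $j$, and $\|u(b')\|>\|u(b)\|$.

By the optimality conditions, $u(b')$ is a nonnegative combination of the normals of the constraints active at it. By Carathéodory's theorem at most $k$ of them are needed. These define $b''\subseteq b'$ with $|b''|\le k$ and $u(b'')=u(b')$. As $b''\cup c$ is likely, this contradicts the choice of $b$. Hence $b'\cup c$ is not likely, and the probability of $x_i\ne\sigma_i(u(b))$ under $L_a$ is less than $\kappa$.

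We have shown that each variable with index at most $\min\{j,n'\}$ takes one particular value with $L_a$-probability greater than $1-\kappa$. Let $x'$ be $x$ with these variables replaced by those values. Then $L_a((x_i-x_i')^2)\le4\kappa$ for all $i$. By Cauchy–Schwarz and the majorization,

$$L_a(f(x))\le L_a(f(x'))+4\sqrt\kappa\,\|A\|_1\le\operatorname{tr}D+L_a(q(x'))+4\sqrt\kappa\,\|A\|_1.$$

It remains to show that $L_a(q(x'))\le\Gamma$. If $c$ is empty, then $q(x')$ is a constant that is at most $\Gamma$.

Otherwise every $x'$ extends the conflict $c$. Some index $i$ fixed by $c$ then satisfies $x_i'v_i^Tz(x')\le0$, since otherwise a positive multiple of $z(x')$ would lie in $H(c)$. Changing the sign of $x_i'$ raises $q$ by at least $4\rho_i^2\ge4\rho_j^2$. So the problem $q(x')$ has maximum at most $\Gamma-4\rho_j^2$, and its weight is at most $n\rho_j$. Proposition 4.1 with $\epsilon=n^{-2}$ gives

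$$L_a(q(x'))\le\Gamma-4\rho_j^2+\rho_j^2/k\le\Gamma.\qquad\square$$

*Proof of Theorem 3.1(iii)* If $L$ is feasible for $t$ in the definition of $\beta_r$, then $t\le L_a(f)$ for the assignment of Lemma 5.1. Let $\kappa\to0$ and take the infimum over $(D,V)$. The remaining statements follow from (2.2). □

*Proof of Corollary 3.2* Use the nonconstant moments of $L$ as coordinates. They lie in $[-1,1]$, and $\mathcal L_r$ contains a ball of radius $n^{-O(r)}$ about the uniform distribution. The ellipsoid method [7] therefore maximizes a minimum of linear functions over $\mathcal L_r$ to accuracy $\zeta$, in time polynomial in $n^r$, the size of the data and $\log(1/\zeta)$. This proves (a).

For (b), let

$$\psi(t)=\max_{L\in\mathcal L_r}\ \min_{|a|\le r}L(\chi_a(f-t)).$$

We have $\psi(t)\ge0$ for $t\le\gamma$. Choose a rational $\kappa$ of polynomial size with $4\sqrt\kappa\|A\|_1\le\delta/8$. Applying Lemma 5.1 to a majorant whose bound is within $\delta/8$ of $\mu_k$ gives

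$$\psi(t)\le-\kappa^N\delta/4\quad\text{for }t\ge\mu_k+\delta/2.$$

Evaluating $\psi(t)$ to accuracy $\kappa^N\delta/16$ thus establishes either $t>\gamma$ or $t<\mu_k+\delta/2$. This accuracy needs only $n^{O(k)}$ times polynomially many bits. Bisect $[-\|A\|_1,\|A\|_1]$ down to width $\delta/2$ and return the upper endpoint. For the last statement, take $\delta=1/2$ and round down. □

## 6 Examples

Let $J$ be the $3\times3$ matrix of ones and let $A=(I_3-J)\oplus0$. Then $\bar D=I_3\oplus0$ and $\gamma_k(\bar D)=3$ for every $k\le n-2$. On the other hand, $\mu_2=\gamma=2$, because $I_3-J=-2I_3+(3I_3-J)$. The next result shows that a difference in exactness persists on an open set of matrices.

**Proposition 6.1** *Let $n\ge3$. The matrices $A$ with $\gamma=\gamma_k(\bar D)<\bar\gamma$ for some $k\le n-2$ form a set of measure zero. The matrices with $\gamma=\mu_2<\bar\gamma$ include a nonempty open set.*

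*Proof* Put $R=\bar D-A\succeq0$, and let $X$ solve the dual of the program defining $\bar\gamma$. Then $RX=0$ and $X_{ii}=1$, so $\bar D_{ii}=(AX)_{ii}$ and $\bar D$ is unique. If $R$ is perturbed among positive semidefinite matrices with the same kernel, $\bar D$ remains optimal.

Suppose that $\gamma=\gamma_k(\bar D)<\bar\gamma$ with $k\le n-2$, and let $x$ maximize $f$. Then $Rx\ne0$ and

$$\sum_{j>k+1}(\lambda_{k+1}-\lambda_j)(U_j^Tx)^2=0.$$

So either $\lambda_n$ is a multiple eigenvalue or $U_n^Tx=0$. An arbitrarily small perturbation of the above kind makes $\lambda_n$ simple and makes $U_n^Tx\ne0$ for all $x\in\mathcal X\setminus\ker R$. The first set therefore has empty interior. Being semialgebraic, it has measure zero.

Next let $P=(3I_3-J)\oplus0$. It has rank two, maximum $8$ at some $x^*$, and semidefinite bound $9$. Consider $A=P+D-Q$, where $D$ is diagonal, $Q\succeq0$ has kernel spanned by $x^*$, and the eigenvalues of $Q$ are below $1/n$. Then

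$$\gamma=\mu_2=\operatorname{tr}D+8<\bar\gamma.$$

These matrices form an open set, because $(D,Q)\mapsto D-Q$ is a linear bijection from the pairs with $Qx^*=0$ onto the symmetric matrices. □

The second example shows that, for fixed $k\ge9$, the level in Theorem 3.1(ii) has the right order in $\epsilon$. We use a theorem of Grigoriev [6] and Laurent [13]. In nine variables, it provides a linear functional $E_0$ on the functions of $\sigma\in\{-1,1\}^9$ such that

$$E_0(1)=1,\qquad E_0\Big(\big(\textstyle\sum_h\sigma_h\big)^2\Big)=0,\qquad E_0(p^2)\ge0\ \text{ whenever }\deg p\le4.$$

**Proposition 6.2** *There is a constant $c>0$ such that, for all sufficiently large $n=72M+1$, some $A$ satisfies $\mu_9=\gamma$ and*

$$\alpha_r-\gamma\ge cn^{-2}(\gamma-\operatorname{tr}A)>0\quad\text{for all }r\le\tfrac12\log_2n.$$

*Proof* Take variables $y_{h,t}=(1+x_{h,t})/2$ for $h\le9$ and $t\le8M$. Put

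$$s_h=\sum_ty_{h,t},\qquad I_h=\sum_{t<t'}(1-y_{h,t})y_{h,t'}=\sum_t(t-\tfrac12)y_{h,t}-\tfrac12s_h^2,$$

$$F=-\Big(\sum_hs_h-8M+\tfrac72\Big)^2-18\sum_hI_h.$$

Then $\max F=-1/4$ and $|F|=O(n^2)$. Up to affine terms, $F$ equals $9\sum_hs_h^2-(\sum_hs_h)^2$. Hence $F=x^TQx+2b^Tx+c_0$ with $Q\succeq0$ of rank eight.

Homogenize with one more variable $x_0$ to obtain $A$, so that $\gamma=-1/4$. Adding $bb^T/T^2$ to $Q$ turns $A$ into a diagonal matrix plus a positive semidefinite matrix of rank at most nine. Letting $T\to\infty$ shows that $\mu_9=\gamma$.

Choose $j_1,\dots,j_8$ independently and uniformly from $\{1,\dots,M\}$, and put $j_9=8M+1-\sum_{h\le8}j_h$. Any four of the $j_h$ take prescribed values with probability at most $M^{-4}$. Set $x_0=1$, and set $x_{h,t}$ equal to $1$, $\sigma_h$ or $-1$ according as $t<j_h$, $t=j_h$ or $t>j_h$. Define $L_1$ by making this substitution, applying $E_0$ and averaging over $j$. The substitution gives $F=-(\sum_h\sigma_h)^2/4$, so $L_1(f)=0$.

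Let $|a|\le r$ and let $p$ be affine. If $a$ fixes at most three of the variables $x_{h,j_h}$, then $\chi_ap$ has degree at most four in $\sigma$, and $E_0(\chi_ap^2)\ge0$. The other case has probability $O(r^4M^{-4})$. In that case

$$|E_0(\chi_ap^2)|=O\big(\max_{\mathcal X}\chi_ap^2\big)=O\big(n2^r\,L_2(\chi_ap^2)\big),$$

where $L_2$ is the uniform average over $\mathcal X$.

Thus $L=(L_1+\omega L_2)/(1+\omega)$ belongs to $\mathcal L_r$ for some $\omega=O(2^rr^4n^{-3})$. Since $L_2(f)=\operatorname{tr}A=O(n^2)$, we have $L(f)\ge-1/8$ for large $n$. Therefore $\alpha_r-\gamma\ge1/8$, while $0<\gamma-\operatorname{tr}A=O(n^2)$. □

## 7 Summary

1. At level $O(k\log^2n)$, and at level $O(\log n)$ for fixed $k$, the bound $\beta_r$ is at least as tight as the rank $k$ bound of [9] for every shift, and as every other bound from a diagonal plus rank $k$ positive semidefinite majorant.
2. For fixed $k$, the bound $\alpha_r$ matches even sums of such majorants, with a relative error that is exponentially small in $r$. For $k\ge9$ this order is optimal.
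3. Both comparisons are algorithmic for rational data. For fixed $k$, the first takes quasi-polynomial time, and the second takes polynomial time at fixed relative accuracy.

We have not determined whether the first comparison can be achieved in polynomial time.

## Appendix A

This appendix completes the proof of Proposition 4.1.

**Lemma A.1** *Inequality (4.1) holds for $r\ge C_1k^{10}\ln(e/\epsilon)$, where $C_1$ is an absolute constant.*

*Proof* Fix $k$. Let $\eta_r\ge0$ be the supremum of $(L(q)-\Gamma)/w^2$ over all $n$, all problems of Sect. 4 with $w>0$, and all $L\in\mathcal L_r$. This sequence is non-increasing, and $\eta_k\le1/k$ by Lemma 4.3. Put

$$\theta=\frac1{32k},\qquad\tau=\frac{\theta}{64k},\qquad s=\lceil C_2k^4\rceil,\qquad K=\frac1{k\tau^2}+\frac s{4\tau}=O(k^6).$$

The absolute constant $C_2$ is chosen so that $s\ge8/(k\tau^2\theta)$, and so that $s$ is large enough for Step 2. It suffices to prove that

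$$\eta_{r+2s+1}\le\Big(1-\frac1{18K+2}\Big)\eta_r\quad\text{for }r\ge k.\tag{A.1}$$

Scale so that $w=1$. Take $L\in\mathcal L_{r+2s+1}$ and put

$$\xi=\eta_r-(L(q)-\Gamma)\ge0.$$

The idea is that, when $\xi$ is small, most variables can be fixed at little cost.

Draw indices $i_0,\dots,i_{2s}$ independently with probabilities $\rho_i$, and query those variables. Let $y_t=x_{i_t}v_{i_t}/\rho_{i_t}$ be the resulting unit vectors. Let $L^*$ be the final functional, and put $u^*=L^*(z)$ and $S^*=L^*(\|z-u^*\|^2)$. Let $\mathcal F$ be the information (indices and values) in draws $1,\dots,s$, and $\mathcal F_0$ that in draws $0,\dots,s$.

*Step 1: three estimates.* We claim that

$$\mathbb E(\Gamma-L^*(q))_+\le\xi,\qquad\mathbb E(-y_t^Tu^*)_+\le\xi/4,\qquad\mathbb E[S^*\mid\mathcal F_0]\le1/s.\tag{A.2}$$

For the first, note that $\Gamma-L^*(q)+\eta_r$ is nonnegative, is at least $\Gamma-L^*(q)$, and has mean $\xi$.

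For the second, the draws are exchangeable, so we may take $t=0$. Let $L'$ be $L$ conditioned on draws $1,\dots,2s$. For each value $\sigma$ of $x_i$ with positive probability under $L'$, let $u_{i,\sigma}$ be the mean of $z$ after conditioning $L'$ on $x_i=\sigma$. Define $x_i'=-x_i$ when $x_i$ takes a value $\sigma$ with $\sigma v_i^Tu_{i,\sigma}<0$, and $x_i'=x_i$ otherwise.

As a function of $x_i$, each $x_i'$ is one of $\pm1,\pm x_i$. Hence $L'(q(x'))\le\Gamma+\eta_r$. Expanding the square and discarding the nonnegative term $L'(\|z(x')-z(x)\|^2)$ gives

$$L'(q(x'))\ge L'(q)+4\,\mathbb E\big[(-y_0^Tu^*)_+\mid\text{draws }1,\dots,2s\big].$$

Averaging proves the second estimate.

For the third, put $\tilde z(x)=z_0+s^{-1}\sum_{t>s}x_{i_t}v_{i_t}/\rho_{i_t}$. This is constant under $L^*$, so $S^*\le L^*(\|z-\tilde z\|^2)$. The average of the polynomial $\|z-\tilde z\|^2$ over the indices $i_{s+1},\dots,i_{2s}$ is $(1-\|z-z_0\|^2)/s$. The estimate follows from (3.1).

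*Step 2: locating $u^*$.* Call $u$ *admissible* if

- $u$ lies in the convex hull of $z(\mathcal X)$,
- $G(u)\le k\tau^2$, and
- $y_t^Tu\ge-\tau$ for $1\le t\le s$.

The set of admissible points depends only on $\mathcal F$. Let $B$ be the event that $u^*$ is not admissible. By (4.2), $G(u^*)\le\Gamma-\|u^*\|^2=\Gamma-L^*(q)+S^*$. Markov's inequality and (A.2) therefore give, for every event $Y$ determined by $\mathcal F_0$,

$$\mathbb P(Y\cap B)\le\frac{\xi+\mathbb P(Y)/s}{k\tau^2}+\frac{s\xi}{4\tau}\le K\xi+\frac\theta8\,\mathbb P(Y).\tag{A.3}$$

Consider the sets

$$R(u,u')=\{i:\ v_i^Tu>\tau\rho_i,\ v_i^Tu'<-\tau\rho_i\}.$$

Each is cut out by two halfspaces from the points $v_i/\rho_i\in\mathcal R^k$, so this family has VC dimension $O(k)$. The net theorem [10] states that, for a family of VC dimension $d$, a sample of $O(d\vartheta^{-1}\ln(1/\vartheta))$ independent draws meets every member of probability greater than $\vartheta$, with probability at least $7/8$. So for large enough $C_2$, with probability at least $7/8$, the indices $i_1,\dots,i_s$ meet every $R(u,u')$ of weight greater than $\theta/32$. Call them a *net* in that case.

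Suppose that they are a net, and that $u$ and $u'$ are admissible. None of $i_1,\dots,i_s$ can lie in $R(u,u')$ or $R(u',u)$, whichever value its variable has. The indices with $\sigma_i(u)\ne\sigma_i(u')$ therefore have total weight at most

$$\theta/16+M_u(\tau)+M_{u'}(\tau)\le\theta/16+8k\tau=3\theta/16.$$

By the first inequality of Lemma 4.2,

$$\|u-u'\|\le2\sqrt k\,\tau+3\theta/8\le\theta/2.\tag{A.4}$$

*Step 3: fixing variables.* Call $\mathcal F$ *successful* if its indices form a net and an admissible point exists. By (A.3), it is unsuccessful with probability at most $1/8+\mathbb P(B)\le1/4+K\xi$.

If $\mathcal F$ is successful, choose an admissible $u$ as a function of $\mathcal F$. Form $x''$ from $x$ by setting $x_i''=\sigma_i(u)$ whenever $d_i(u)>\theta$. The remaining weight is $M_u(\theta)\le4k\theta=1/8$. If $\mathcal F$ is unsuccessful, let $x''=x$.

Let $\bar L$ be $L$ conditioned on $\mathcal F$. Since $\eta_r\le1$,

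$$\mathbb E\,\bar L(q(x''))\le\Gamma+\eta_r\big(\tfrac1{64}+\tfrac14+K\xi\big)\le\Gamma+\eta_r/2+K\xi.\tag{A.5}$$

Let $Y$ be the event that $\mathcal F$ is successful, $d_{i_0}(u)>\theta$ and $x_{i_0}\ne\sigma_{i_0}(u)$. Expanding the square as in Step 1 and using (3.1) gives

$$\mathbb E\,\bar L(q(x''))\ge L(q)-4\,\mathbb E[\mathbf 1_Y\,y_0^Tu^*].\tag{A.6}$$

On $Y$ we have $y_0^Tu<-\theta$. The convex hull of $z(\mathcal X)$ has diameter at most $2$, so (A.4) yields $y_0^Tu^*\le-\theta/2+2\cdot\mathbf 1_B$ on $Y$. By (A.3),

$$\mathbb E[\mathbf 1_Y\,y_0^Tu^*]\le-\tfrac\theta2\,\mathbb P(Y)+2K\xi+\tfrac\theta4\,\mathbb P(Y)\le2K\xi.$$

Together with (A.5) and (A.6), this gives $L(q)-\Gamma\le\eta_r/2+9K\xi$. Substituting the definition of $\xi$,

$$L(q)-\Gamma\le\frac{9K+1/2}{9K+1}\,\eta_r,$$

which is (A.1). □
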